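\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Cm}{\mathbb C_-}
\newcommand{\II}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Extrapolation of continuous time processes with periodically
correlated increments:\\ one cycle frequency produces every spectral type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the extrapolation of processes with periodically correlated
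increments when the covariance of the increments has a single cycle frequency.
Suppose that the prediction errors of a periodically correlated process on a
finite horizon are dominated by a stationary covariance, as they are for every
harmonizable process. We prove that on this horizon they coincide exactly with
the errors of a process with one cycle frequency. If the given process is also
regular and of infinite rank, the new process can be chosen to have the same
past at every moment. Forward and backward errors can be prescribed
independently. We also show that an arbitrarily small harmonic added to the
Ornstein--Uhlenbeck covariance can produce any periodic Cram\'er--Hida
spectral type, and can produce a regular process whose time reversal is
deterministic. Thus the Karhunen--Hanner representation fails for processes
with one cycle frequency, and their regularity is not determined by the
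eigenvalues of the spectral density.
\end{abstract}

\textbf{Keywords}: periodically correlated increments, cycle frequency,
mean square error, innovation, multiplicity

\vspace{1ex}
\textbf{AMS subject classifications.} Primary: 60G12, 60G25.
Secondary: 60G10, 47A68, 30H10

\section*{Introduction}

This article concerns the extrapolation of a process $\xi(t)$, $t\in\R$, whose
increments $\zeta(t)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-lT)$ are periodically
correlated (PC) with period $T$. The covariance of $\zeta$ has a Fourier series
\[
K(s+u,s)\sim\sum_k K_k(u)e^{2\pi iks/T}.
\]
We ask how much simpler extrapolation becomes when only finitely many of the
cycle frequencies $2\pi k/T$ are present.

If only $K_0$ is present, the process is stationary and the theory is complete.
By Krein's theorem \cite{Krein}, a nonzero process with spectral density $f$ is
regular exactly when $\int(1+x^2)^{-1}\log f\,dx>-\infty$. Karhunen \cite{Kar}
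and Hanner \cite{Han} proved that it is then a moving average of one white
noise, which has the same past as the process. Wiener and Masani \cite{WM}
found the determinant criterion for vector sequences of full rank. A general
second order process may need many innovation processes. They are described by
the spectral type of Hida \cite{Hida} and Cram\'er \cite{Cra}, and Cram\'er
showed that every type occurs.

Continuous time PC processes were introduced by Gladyshev \cite{Glad}. For
their spectral and prediction theory see Makagon, Miamee and Salehi \cite{MMS}
and Dehay, Hurd and Makagon \cite{DHM}; the innovations of PC sequences are
described by Makagon \cite{Mak}. Luz and Moklyachuk \cite{LM} reduce the
extrapolation of $\xi$ to that of a stationary sequence with values in
$L^2(0,T)$. Their formulas assume a minimality condition: the trace of the
inverse spectral density must be integrable. The density is a trace class
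operator on an infinite dimensional space, so this trace is infinite, and the
condition can be used only after a reduction to finite dimension.

The natural place to look for such a reduction is the class of processes with
finitely many cycle frequencies, which is standard in cyclic Wiener filtering
\cite{Gard}. Its simplest nonstationary members have only the terms
$K_0,K_{\pm1}$. We say that they have \emph{one cycle frequency}. An example is
$Y_0(t)+e^{2\pi it/T}Y_1(t)$ with $(Y_0,Y_1)$ stationary. One might expect such
processes to have at most two innovations and to obey a determinant criterion.
We prove the following instead.

\begin{enumerate}
\item If the errors of a PC process on a finite horizon are dominated by a
stationary covariance, then a process with one cycle frequency has exactly the
same errors on that horizon. The errors of its time reversal can be prescribed
independently, under the same assumption (Theorem \ref{thm:errors}).
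\item A regular PC process of infinite rank with dominated errors can be turned
into a process with one cycle frequency by adding a term that is predictable
over the given horizon, without changing its past. For nonzero regular
processes both assumptions are necessary, even if any finite number of cycle
frequencies is allowed (Theorem \ref{thm:char}).
\item Every periodic spectral type occurs for a process with one cycle
frequency. The function $K_0$ can be any nonzero covariance with rational
spectral density, and $K_1$ can be arbitrarily small. The process can be taken
regular if its rank is infinite, and at the same time its time reversal can be
deterministic (Theorem \ref{thm:types} and Corollary \ref{cor:OU}).
\end{enumerate}

The closest results known to us are Cram\'er's realization theorem, Lax's
example of an operator density without a factorization \cite{Lax}, and Larson's
theorem that a similarity can change the multiplicity of a nest \cite{Lar}. For
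matrix densities of deficient rank, the dependence of regularity on the
direction of time follows from \cite{DSS}. None of these works restricts the
cycle frequencies.

With one cycle frequency the spectral density is a tridiagonal matrix. Our
proof starts from the familiar fact that a deep notch on a small set of
frequencies changes the prediction error while hardly changing the covariance.
On such a set only the direction of the nearly null vector matters, and the
null vector of a tridiagonal matrix can point almost anywhere. We also borrow
Cram\'er's device of interlaced time sets in the proof of
Theorem \ref{thm:types}.

In Section 1 we give the definitions and recall the classical facts that we
use. In Section 2 we construct tridiagonal densities with prescribed errors.
In Section 3 we derive the results on processes.

\section{Periodically correlated processes and generated stationary sequences}

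\subsection{Increments, errors and cycle frequencies}

We rescale time so that $T=2\pi$. All processes are centred and mean square
continuous, and $\ip XY=\mathsf E X\overline Y$. We put
$\hat\ph(x)=(2\pi)^{-1/2}\int e^{-itx}\ph(t)\,dt$ and denote the lower
half-plane by $\Cm$. A \emph{test function} is a compactly supported
$\ph\in L^2(\R)$, and $\zeta(\ph)=\int\ph(t)\zeta(t)\,dt$.

\begin{defn}
A process $\zeta$ is PC if $K(t,s)=\ip{\zeta(s)}{\zeta(t)}$ satisfies
$K(t+T,s+T)=K(t,s)$. It has \emph{degree} at most $N$ if the functions
\[
K_k(u)=\frac1T\int_0^TK(s+u,s)e^{-iks}\,ds
\]
vanish for $|k|>N$. If $K_k(u)=\frac1{2\pi}\int e^{iux}f_k(x)\,dx$, the $f_k$
are its \emph{cyclic spectral densities}.
\end{defn}

The \emph{time reversal} $\zeta^\sharp(t)=\overline{\zeta(-t)}$ has the cyclic
spectral densities $\overline{f_k}$.

Let $H_t=H_t(\zeta)$ be the closed span of $\zeta(s)$, $s\le t$, and let $U$ be
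the unitary shift $U\zeta(t)=\zeta(t+T)$. The \emph{innovation space} is
$\cE=H_T\ominus H_0$, and its dimension is the \emph{rank} of $\zeta$. The
process is \emph{regular} if $\bigcap_tH_t=\{0\}$. In that case its closed span
is $\bigoplus_{j\in\mathbb Z}U^j\cE$. It is \emph{deterministic} if
$\cE=\{0\}$. There is a projection valued measure $\cP$ on $[0,T)$ such that
$\cP[0,t)\cE=H_t\ominus H_0$ for $0\le t\le T$. Its unitary equivalence class
is the \emph{spectral type} of $\zeta$, and its multiplicity is the
Cram\'er--Hida multiplicity.

Define the error of extrapolation and its covariance by
\[
\zeta^\circ(t)=\zeta(t)-\mathrm{pr}_{H_0}\zeta(t),\qquad
\Gamma_\zeta(t,s)=\ip{\zeta^\circ(s)}{\zeta^\circ(t)}.
\]
Thus $\zeta^\circ(t)=0$ for $t\le0$.

Every PC process $\zeta$ is the $d$th increment of some $\xi$. Indeed, choose
$\xi$ on $[-dT,0]$ so that the defining relation holds at $t=0$, and continue
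it in both directions by recursion. As in \cite{LM}, the functional
$A_{NT}\xi=\int_0^{(N+1)T}a(t)\xi(t)\,dt$ is the sum of an observed term and
$\zeta(\ph)$, where $\ph\in L^2(0,(N+1)T)$ depends only on $a$ and $d$. The
term $\zeta(\ph)$ is estimated from the past increments, with the mean square
error
\begin{equation}\label{eq:mse}
\|\zeta^\circ(\ph)\|^2=\iint\Gamma_\zeta(t,s)\ph(s)\overline{\ph(t)}\,ds\,dt .
\end{equation}

\begin{defn}
Let $M\ge1$ be an integer. A PC process has \emph{dominated errors up to $MT$}
if there is a finite measure $\nu$ such that
\begin{equation}\label{eq:dom}
\|\zeta^\circ(\ph)\|^2\le\int|\hat\ph|^2\,d\nu
\end{equation}
for all test functions supported in $(-\infty,MT]$.

A function $f\in L^1(\R)$, $f>0$ a.e., is \emph{admissible} if it is a quotient
of two functions from $H^\infty(\Cm)$. An admissible $f$ is a \emph{majorant}
of $\zeta$ up to $MT$ if \eqref{eq:dom} holds with $d\nu=\rho^2f\,dx$, where
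$\rho\ge0$, $\sup\rho<1$ and $\rho(x)\to0$ as $|x|\to\infty$.
\end{defn}

Nonzero rational spectral densities are admissible. A harmonizable process has
dominated errors for every $M$: take for $\nu$ a multiple of the marginal of
the variation of its spectral measure.

\begin{lem}\label{lem:maj}
Any two processes with dominated errors up to $MT$ have a common majorant,
which can be taken even.
\end{lem}

\begin{proof}
Adding the measures, we may assume that $\nu$ is common. Let
$\chi\in C_c^\infty(\R)$ equal $1$ on $[0,MT]$. Then
$\zeta^\circ(\ph)=\zeta^\circ(\chi\ph)$ and
$|\widehat{\chi\ph}|^2\le C|\hat\chi|*|\hat\ph|^2$. So $\nu$ may be replaced by
$g\,dx$, where $g(x)=\sum_kc_k/(1+(x-k)^2)$ and $c_k=C'\nu[k,k+1)$.

Choose an even summable sequence $c_k'\ge2c_k+(1+|k|)^{-3/2}$ with
$c_k/c_k'\to0$, and put $f(x)=\sum_kc_k'/(1+(x-k)^2)$. Then $g/f\le1/2$ and
$g/f\to0$ at infinity. Finally, $(e^{-2\pi ix}-e^{-2\pi})f(x)$ belongs to
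$H^\infty(\Cm)$, because the first factor is Lipschitz in $\Cm$ and vanishes at
the poles $k-i$.
\end{proof}

\subsection{Spectral densities and error operators}

Let $\cH=L^2(0,T)$ and $\II=(-\frac12,\frac12)$. We identify $g\in L^2(\R)$
with the function
\[
g(\lambda)=\sum_jg(\cdot+jT)z^j\in L^2(\II;\cH),\qquad z=e^{-iT\lambda}.
\]
In the orthonormal basis $e_k=T^{-1/2}e^{i(\lambda+k)u}$, $k\in\mathbb Z$, of
$\cH$, the coordinates of $g(\lambda)$ are $\hat g(\lambda+k)$. Matrices and
coordinates always refer to this basis, which depends on $\lambda$. A function
$w$ on $\R$ is identified with the matrix $\mathrm{diag}(w(\lambda+k))$, that
is, with a Fourier multiplier.

The spaces $L_+=L^2(0,\infty)$ and $L_-=L^2(-\infty,0)$ consist of the series
in nonnegative and in negative powers of $z$. The projection onto $L_+$ is
$P_+$, and $\cH_m=L^2(0,mT)$ is the space of polynomials of degree less
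than $m$. We write $H^\infty$ for bounded analytic operator functions of $z$ in
the unit disc. Multipliers from $H^\infty(\Cm)$ belong to this class. For
$\Theta=\sum\Theta_jz^j$, let $[\Theta]_m=(\Theta_{i-j})_{0\le i,j<m}$ be the
lower triangular block Toeplitz matrix.

A \emph{density} is a bounded measurable function $F(\lambda)\ge0$ whose values
are operators on $\cH$. It is \emph{strict} if $F\ge cI$ for some $c>0$. Put
$\|F\|_1=\int_\II\|F(\lambda)\|\,d\lambda$. The \emph{error operator} $R[F]$ on
$L_+$ is defined by
\begin{equation}\label{eq:R}
\ip{R[F]\ph}\ph=\inf_{\chi\in\ph+L_-}\ip{F\chi}\chi ,
\end{equation}
and $R_m[F]$ is its compression to $\cH_m$. Both increase with $F$.

We use three classical theorems.
\begin{itemize}
\item[(A)] A strict density has the form $F=AA^*$ with $A,A^{-1}\in H^\infty$.
The factor is unique if $A_0>0$ \cite{Dev,RR}.
\item[(B)] For a strict density $W$ on a finite dimensional space,
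$\det R_1[W]=\exp\int_\II\log\det W$ \cite{WM}.
\item[(C)] Given operators $\Theta_0,\dots,\Theta_{m-1}$ between two Hilbert
spaces with $\|[\Theta]_m\|\le r$, there is $\Theta\in H^\infty$ with these
first coefficients and $\|\Theta\|_\infty\le r$ \cite{FF}.
\end{itemize}
If $S,S^{-1}\in H^\infty$, then $S^*L_-=L_-$, and so
\begin{equation}\label{eq:conj}
R_m[SFS^*]=[S]_mR_m[F][S]_m^* .
\end{equation}
In particular $R_m[F]=[A]_m[A]_m^*$ in (A), and $\det R_m[W]=(\det R_1[W])^m$
in (B). It also follows from (A) that $R[F]=(P_+F^{-1}|_{L_+})^{-1}$ for strict
$F$. This is the error formula of \cite{LM}, and we use it in the form
\begin{equation}\label{eq:dual}
\ip{R[F]\ph}\ph=\max_{g\in L_+}
\bigl(2\,\mathrm{Re}\ip g\ph-\ip{F^{-1}g}g\bigr),
\end{equation}
where the maximum is attained at $g=R[F]\ph$.

For $w>0$ on $\R$ with $\log w$ bounded and compactly supported, put
\begin{equation}\label{eq:outer}
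O[w](x)=\exp\Bigl(\frac1{2\pi i}\int_\R\frac{\log w(y)}{x-y}\,dy\Bigr),
\qquad x\in\Cm .
\end{equation}
Then $O[w]^{\pm1}\in H^\infty(\Cm)$ and $|O[w]|^2=w$ on $\R$.

\section{Extrapolation errors of tridiagonal densities}

\subsection{Deep perturbations on small sets}

The first lemma turns a one-sided estimate into norm convergence.

\begin{lem}\label{lem:det}
Let $F_*,G,G_n$ be strict densities with $G,G_n\le F_*$, and let the ranks of
$F_*-G$ and $F_*-G_n$ be bounded by a constant. Put
$\cD(G)=\int_\II\log\det(F_*^{-1}G)$. Suppose that $\cD(G_n)\to\cD(G)$ and
\begin{equation}\label{eq:usc}
\limsup_n\ip{R[G_n]\ph}\ph\le\ip{R[G]\ph}\ph,\qquad\ph\in L_+.
\end{equation}
Then $R_m[G_n]\to R_m[G]$ in norm for every $m$. Both convergence assumptions
hold if $G_n\ge cI$ with a fixed $c>0$ and $G_n(\lambda)\to G(\lambda)$ in norm
a.e.
\end{lem}

\begin{proof}
The last assertion follows from dominated convergence and \eqref{eq:R}.

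By (A) and \eqref{eq:conj} we may assume that $F_*=I$. Take finite rank
projections $P_k\uparrow I$ in $\cH$, independent of $\lambda$, and let $Q_k$
be the direct sum of $m$ copies of $P_k$. For $0\le R\le I$ on $\cH_m$, let
$\det_kR$ be the determinant of the compression of $R$ to the range of $Q_k$.
These numbers decrease to a limit $\det R$. We claim that
\begin{equation}\label{eq:det}
\det R_m[W]=e^{m\cD(W)}\qquad\text{for }W=G,\,G_n.
\end{equation}
Let $W_l$ be the compression of $W$ to $P_l\cH$. By (B),
$\det R_m[W_l]\to e^{m\cD(W)}$. By \eqref{eq:R}, $Q_kR_m[W_l]Q_k$ decreases to
$Q_kR_m[W]Q_k$ as $l$ runs from $k$ to infinity. Since
$\det_kR_m[W_l]\ge\det R_m[W_l]$, we obtain
\[
e^{m\cD(W)}\le{\det}_kR_m[W]\le\det R_m[W_k],
\]
and \eqref{eq:det} follows.

For a unit vector $y$ orthogonal to the range of $Q_k$, Fischer's determinant
inequality gives $\det R\le\ip{Ry}y\det_kR$. Since $(I-R)^2\le I-R$,
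\begin{equation}\label{eq:tail}
\|(I-R)(I-Q_k)\|^2\le1-\det R/{\det}_kR .
\end{equation}
Now put $R=R_m[G]$ and $R^{(n)}=R_m[G_n]$. By \eqref{eq:det},
$\det R^{(n)}\to\det R>0$. Fix $\delta\in(0,1)$ and $k$ with
$\det R>(1-\delta)\det_kR$. Every limit point $R'$ of $Q_kR^{(n)}Q_k$ satisfies
$R'\le Q_kRQ_k$ by \eqref{eq:usc}, and
$\det_kR'\ge\det R>(1-\delta)\det_kR$. Hence $R'\ge(1-\delta)Q_kRQ_k$. Also
$\limsup\det_kR^{(n)}\le\det_kR$, so the right side of \eqref{eq:tail} is less
than $\delta$ both for $R$ and for $R^{(n)}$ with $n$ large. Therefore
$\limsup\|R^{(n)}-R\|\le\delta+4\sqrt\delta$.
\end{proof}

An \emph{analytic vector} is a function
$v(\lambda)=\sum_{|k|\le p}\overline{\beta_k(\lambda)}e_k$ with
$\beta_k\in H^\infty(\Cm)$. Convergence of analytic vectors means uniform
convergence of the $\beta_k$, with $p$ fixed. If $g\in L_+$, then
$\ip{g(\lambda)}{v(\lambda)}$ is the restriction to $\II$ of the function
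\begin{equation}\label{eq:h}
h(x)=\sum_k\beta_k(x)\hat g(x+k)\in H^2(\Cm).
\end{equation}
We write $X_n\approx Y_n$ if $\kappa_n^{-1}Y_n\le X_n\le\kappa_nY_n$, where the
constants $\kappa_n\ge1$ are bounded by a polynomial in $n$.

\begin{lem}\label{lem:notch}
Let $F$ be a strict density. For $\alpha$ in a finite set, let
$\Omega_\alpha\subset\II$ be an interval, let $\omega_\alpha\ge0$, and let
$v_{\alpha n}\to v_\alpha$ be analytic vectors. Assume that for a.e.\ $\lambda$
the vectors $F^{1/2}v_\alpha$ with $\lambda\in\Omega_\alpha$ are orthonormal.
Define $G$ by
\begin{equation}\label{eq:G}
G^{-1}=F^{-1}+\sum_\alpha(e^{\omega_\alpha}-1)1_{\Omega_\alpha}
v_\alpha v_\alpha^* .
\end{equation}
Let $E_{\alpha n}\subset\Omega_\alpha$ be disjoint for each $n$, and let
$n1_{E_{\alpha n}}d\lambda\to1_{\Omega_\alpha}d\lambda$ weakly. Let $F_n$ be
densities which equal $F$ outside $E_n=\bigcup_\alpha E_{\alpha n}$ and satisfy
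\[
F_n^{-1}\approx I+e^{n\omega_\alpha}v_{\alpha n}v_{\alpha n}^*
\quad\text{on }E_{\alpha n}.
\]
Then $R_m[F_n]\to R_m[G]$ in norm for every $m$.
\end{lem}

\begin{proof}
Put $w_{\alpha n}=\exp(n\omega_\alpha1_{E_{\alpha n}})$ and
$w_\alpha=\exp(\omega_\alpha1_{\Omega_\alpha})$, as functions on $\R$, and let
\[
G_n^{-1}=F^{-1}+\sum_\alpha(w_{\alpha n}-1)v_{\alpha n}v_{\alpha n}^* .
\]
We first apply Lemma \ref{lem:det} to $G_n$, with $F_*=F$. Uniformly on
$E_{\alpha n}$,
\[
-\log\det(F^{-1}G_n)=
\log\bigl(1+(e^{n\omega_\alpha}-1)\ip{Fv_{\alpha n}}{v_{\alpha n}}\bigr)
=n\omega_\alpha+o(1).
\]
Hence $\cD(G_n)\to-\sum\omega_\alpha|\Omega_\alpha|=\cD(G)$.

To prove \eqref{eq:usc}, let $g_n=R[G_n]\ph$. Since $G_n\le F$, both $\|g_n\|$
and $\ip{G_n^{-1}g_n}{g_n}$ are bounded. Pass to a subsequence which attains
the upper limit in \eqref{eq:usc} and along which $g_n\to g$ weakly. Let
$h_{\alpha n}$ and $h_\alpha$ be the functions \eqref{eq:h} for the pairs
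$(g_n,v_{\alpha n})$ and $(g,v_\alpha)$. By orthonormality,
$Z=F^{-1}-\sum1_{\Omega_\alpha}v_\alpha v_\alpha^*$ is nonnegative, and
\begin{equation}\label{eq:split}
\ip{G_n^{-1}g_n}{g_n}=\ip{Zg_n}{g_n}
+\sum_\alpha\int_{\Omega_\alpha}w_{\alpha n}|h_{\alpha n}|^2+o(1).
\end{equation}
As $w_{\alpha n}=1$ outside $\Omega_\alpha$, the functions
$O[w_{\alpha n}]h_{\alpha n}$ are bounded in $H^2(\Cm)$. By \eqref{eq:outer}
they converge pointwise in $\Cm$ to $O[w_\alpha]h_\alpha$. So they converge
weakly in $L^2(\R)$, and
\[
\liminf_n\int_{\Omega_\alpha}w_{\alpha n}|h_{\alpha n}|^2
\ge e^{\omega_\alpha}\int_{\Omega_\alpha}|h_\alpha|^2 .
\]
Thus \eqref{eq:split} gives $\liminf\ip{G_n^{-1}g_n}{g_n}\ge\ip{G^{-1}g}g$, and
\eqref{eq:usc} follows from \eqref{eq:dual}. We conclude that
$R_m[G_n]\to R_m[G]$ in norm.

Finally, $F_n\approx G_n$, with constants $\kappa_n$, and $F_n=G_n$ outside
$E_n$. Let $s_n(z)$ be the scalar outer function in the disc with $s_n(0)>0$
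such that $|s_n|^2$ equals $\kappa_n$ on $E_n$ and $1$ elsewhere. The Taylor
coefficients of $\log s_n$ are bounded by $|E_n|\log\kappa_n=O(n^{-1}\log n)$,
so $[s_n]_m\to I$. Since $|s_n|^{-2}G_n\le F_n\le|s_n|^2G_n$, formula
\eqref{eq:conj} gives $\|R_m[F_n]-R_m[G_n]\|\to0$.
\end{proof}

\subsection{Replacing a density by a tridiagonal one}

Fix an admissible $f$. It satisfies Krein's condition, so $f=|\sigma|^2$ with
$\sigma$ outer in $H^2(\Cm)$. Put $\Psi=\bar\sigma/\sigma$. The function
$\bar\Psi=\sigma^2/f$ is unimodular and is a quotient of bounded analytic
functions. Hence
\begin{equation}\label{eq:inner}
\bar\Psi=\theta_1/\theta_2,\qquad\theta_1,\theta_2\text{ inner in }\Cm .
\end{equation}
For a density $F$ put $F^\sharp=\Psi\bar F\Psi^*$, where the bar conjugates the
matrix entries. This involution will correspond to time reversal.

Let $\cJ$ be the class of strict densities which are tridiagonal, have unit
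diagonal, and coincide with $I$ outside a finite block of the matrix. The
involution preserves $\cJ$ and the distance $\|\cdot\|_1$. Every $F\in\cJ$
satisfies $F\le2I$, because $2I-F$ is obtained from $F$ by conjugation with
$\mathrm{diag}((-1)^k)$.

\begin{defn}
A \emph{list} of length $m$ is a sequence $b=(B_0,\dots,B_{m-1})$ of compact
operators from a separable Hilbert space $\cE$ to $\cH$, with $B_0$ injective.
We allow $\cE=\{0\}$. Its block Toeplitz matrix is denoted by $[b]$. For a
strict density $F$ we write $b\prec F$ if $\|R_m[F]^{-1/2}[b]\|<1$.
Equivalently, $[b][b]^*\le R_m[F]-cI$ for some $c>0$.
\end{defn}

The relation $b\prec F$ survives small changes of $R_m[F]$ in norm. It also has
the following property.
\begin{itemize}
\item[(S)] If $b\prec F$, $cI\le F_n\le CI$ with $c>0$, and $F_n\to F$ strongly
on $L^2(\R)$, then $b\prec F_n$ for large $n$.
\end{itemize}
Indeed, $R[F_n]=(P_+F_n^{-1}|_{L_+})^{-1}$ converges strongly, and hence so
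does $R_m[F_n]^{-1}$. Since $[b]$ is compact, $[b]^*R_m[F_n]^{-1}[b]$ converges
in norm.

\begin{lem}\label{lem:replace}
Let $F\in\cJ$ and $b'\prec F^\sharp$. Let $G\le F$ be a strict density such
that $F-G$ has bounded rank. For all $m$ and $\eps>0$ there is $F'\in\cJ$ with
\[
\|F'-F\|_1<\eps,\qquad\|R_m[F']-R_m[G]\|<\eps,\qquad b'\prec(F')^\sharp .
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to step functions.} Let $\Pi_q$ project onto the span
of $e_k$, $|k|\le q$. For large $q$,
\[
F-\Pi_q(F-G)\Pi_q=\Pi_qG\Pi_q+I-\Pi_q ,
\]
and these densities tend to $G$ in norm a.e. By Lemma \ref{lem:det} with
$F_*=F$, we may assume that both $F$ and $G$ coincide with $I$ outside the
block $|k|\le q$.

Next, average the matrix entries of $F$ and $G$ over the intervals of a dyadic
partition of $\II$. This preserves the class $\cJ$, the inequality $G\le F$ and
the lower bounds. The averages converge a.e.\ as the partition is refined. By
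Lemma \ref{lem:det} with $F_*=I+\Pi_q$, and by (S), we may assume that the
matrices $F,G$ are constant on each interval $\Omega$ of a finite partition.

\emph{Step 2: choice of directions.} On each $\Omega$ take an orthonormal
eigenbasis $y_i$, $1\le i\le2q+1$, of the block of $F^{-1/2}GF^{-1/2}$. For
$\alpha=(\Omega,i)$ put $\Omega_\alpha=\Omega$ and $v_\alpha=F^{-1/2}y_i$, and
write the eigenvalue as $e^{-\omega_\alpha}$. Then $\omega_\alpha\ge0$ and
\eqref{eq:G} holds.

For $p>3q+1$ put $k_\alpha=p-i>q$, and define $G'$ by
\[
(G')^{-1}=(F^\sharp)^{-1}+\sum_\alpha(e^{\omega_\alpha}-1)
1_{\Omega_\alpha}e_{k_\alpha}e_{k_\alpha}^* .
\]
As $p\to\infty$, $G'\to F^\sharp$ strongly, with uniform upper and lower
bounds. By (S) we can fix $p$ so that $b'\prec G'$. We shall construct
$F_n\in\cJ$ such that, for every $l$,
\begin{equation}\label{eq:goal}
\|F_n-F\|_1\to0,\qquad R_l[F_n]\to R_l[G],\qquad R_l[F_n^\sharp]\to R_l[G']
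\end{equation}
in norm. This will prove the lemma.

\emph{Step 3: construction.} Let $n>2q$. Divide each $\Omega$ into $n$ equal
cells, and each cell into $n$ equal parts. Let $E_{\alpha n}$ be the union of
the $i$th parts of the cells of $\Omega$. These sets satisfy the assumptions of
Lemma \ref{lem:notch}.

Form $v_{\alpha n}$ from $v_\alpha$ as follows. Replace the coordinate
$k_\alpha$, which is zero, by $n^{-2}$. Replace every other zero coordinate
with $|k|\le p$ by $n^{-1}$. These vectors have constant coordinates, so they
are analytic, and $v_{\alpha n}\to v_\alpha$.

Let $u$ have coordinates $u_{\pm p}=1$, $u_k=\sqrt2$ for $|k|<p$, and zero
otherwise. On the block $|k|\le p$ define $J$ by
\[
\ip{Jy}y=\sum_{k=-p}^{p-1}
\Bigl|\frac{y_k}{u_k}-\frac{y_{k+1}}{u_{k+1}}\Bigr|^2 .
\]
This matrix is tridiagonal with unit diagonal, and its kernel is spanned
by $u$. Let $J_\tau$ equal $(1-\tau)J+\tau I$ on the block and $I$ outside it.
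Then $J_\tau^{-1}$ is comparable to $I+\tau^{-1}uu^*$, uniformly in
$0<\tau\le1$.

Define a unimodular function $\Lambda_n$ and a positive function $D_n$ on $\R$
by
\[
v_{\alpha n}=\Lambda_nD_nu\qquad(\lambda\in E_{\alpha n}).
\]
This fixes their values at $\lambda+k$ for $\lambda\in E_n$, $|k|\le p$. At all
other points let both equal $1$. We have $cn^{-2}\le D_n\le C$, so
$\log D_n\to0$ in $L^1(\R)$ and in $L^2(\R)$. Put
\[
F_n^0=\begin{cases}
\Lambda_nJ_\tau\Lambda_n^*,\quad\tau=e^{-n\omega_\alpha},
 &\lambda\in E_{\alpha n},\\
F,&\lambda\notin E_n,
\end{cases}
\]
and
\[
o_n=O[D_n^2],\qquad\Phi_n=o_n/D_n,\qquad F_n=\Phi_nF_n^0\Phi_n^* .
\]
Since $|\Phi_n|=1$, we have $F_n\in\cJ$. Up to sign, the argument of $\Phi_n$
is the Hilbert transform of $\log D_n$, which tends to zero in $L^2$. Only a
fixed finite block of the matrix is involved, so $\|F_n-F\|_1\to0$.

\emph{Step 4: the errors.} We have $\bar\Phi_n=D_n/o_n$. Therefore
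\begin{align*}
F_n&=o_nF_n^+o_n^*, & F_n^+&=D_n^{-1}F_n^0D_n^{-1},\\
F_n^\sharp&=o_n^{-1}F_n^-(o_n^{-1})^*, & F_n^-&=D_n(F_n^0)^\sharp D_n .
\end{align*}
Conjugation with multiplication by $e^{-t}$ turns the multiplier $o_n(x)$ into
$o_n(x-i)$. By \eqref{eq:outer},
$|\log o_n(x-i)|\le\pi^{-1}\|\log D_n\|_{L^1}$. Hence
\[
\|[o_n^{\pm1}]_l-I\|\le e^{lT}\sup_{x\in\R}|o_n(x-i)^{\pm1}-1|\to0 .
\]
By \eqref{eq:conj}, it remains to find the limits of $R_l[F_n^\pm]$.

Outside $E_n$ we have $F_n^+=F$. On $E_{\alpha n}$,
\[
(F_n^+)^{-1}\approx D_n^2+e^{n\omega_\alpha}v_{\alpha n}v_{\alpha n}^*
\approx I+e^{n\omega_\alpha}v_{\alpha n}v_{\alpha n}^* .
\]
Lemma \ref{lem:notch} gives $R_l[F_n^+]\to R_l[G]$.

Outside $E_n$ we have $F_n^-=F^\sharp$. On $E_{\alpha n}$ the vector
$\bar\Lambda_nD_n^{-1}u$ has constant coordinates. Its coordinate $k_\alpha$ is
$2n^2$, and all others are $O(n)$. So its normalization $r_{\alpha n}$ tends to
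$e_{k_\alpha}$. Put
\[
v'_{\alpha n}=\overline{\theta(\lambda)}\,\Psi r_{\alpha n},\qquad
\theta(x)=\prod_{|k|\le p}\theta_2(x+k),
\]
where $\overline{\theta(\lambda)}$ is a scalar factor. By \eqref{eq:inner}
these are analytic vectors, and they converge to unimodular multiples of
$e_{k_\alpha}$. On $E_{\alpha n}$ we have
$(F_n^-)^{-1}\approx I+e^{n\omega_\alpha}v'_{\alpha n}(v'_{\alpha n})^*$. The
indices $k_\alpha$ belonging to one interval are distinct, and
$F^\sharp e_{k_\alpha}=e_{k_\alpha}$. So Lemma \ref{lem:notch} applies to
$F^\sharp$ and gives $R_l[F_n^-]\to R_l[G']$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Densities with prescribed errors}

Part (a) of the next lemma lowers the error to its prescribed value on one
vector. Part (b) will prevent a deterministic component from appearing in the
limit.

\begin{lem}\label{lem:steps}
Let $F$ be a strict density, let $b\prec F$ be a list of length $m$, and let
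$\eps>0$.
\begin{itemize}
\item[(a)] For every $\ph\in\cH_m$ there is a strict density $G\le F$, with
$F-G$ of bounded rank, such that $b\prec G$ and
$\ip{R[G]\ph}\ph<\|[b]^*\ph\|^2+\eps$.
\item[(b)] If $\dim\cE=\infty$, then for every $\ph\in\cH_1$ there is a list
$(C_j)\prec F$ which extends $b$ and satisfies
$\ip{F\ph}\ph<\sum_j\|C_j^*\ph\|^2+\eps$.
\end{itemize}
\end{lem}

\begin{proof}
Write $F=AA^*$ as in (A). The matrix $[A]_m^{-1}[b]$ is lower triangular block
Toeplitz, has compact entries, and has norm less than $1$. Extend it by (C),
take a Fej\'er mean of high order, and multiply on the left by a large finite
rank projection. The first $m$ coefficients change arbitrarily little in norm,
and we restore them. We obtain a polynomial $\Theta$ with compact coefficients
such that
\[
\|\Theta\|_\infty<1,\qquad[A]_m[\Theta]_m=[b].
\]

(a) The operator $\Theta_0$ is injective, so $[\Theta]_m^*$ has dense range.
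Hence there is $\chi\in A^*\ph+L_-$ such that
\[
\Theta^*\chi=[b]^*\ph+y_0+y,\qquad\|y_0\|^2<\eps .
\]
Here $y_0$ collects the powers $z^{-m},\dots,z^{-1}$, and $y$ collects the
lower powers.

Choose isometries $V_k:\cE\to\cH$ with $V_k^*\to0$ strongly. By compactness,
$\|\Theta^*V_k\|_\infty\to0$. Fix $0<\delta<1-\|\Theta\|_\infty$ and put
\[
\Xi_k=\Theta+\delta z^mV_k,\qquad
\chi_k=\chi-\delta^{-1}z^mV_ky\in A^*\ph+L_- .
\]
Then $\Xi_k^*\chi_k\to[b]^*\ph+y_0$. Fix $k$ with
$\|\Xi_k^*\chi_k\|^2<\|[b]^*\ph\|^2+\eps$. The density
$\Delta=I-\Xi_k\Xi_k^*$ is strict. Put
\[
W=I-r\Delta^{1/2}P\Delta^{1/2},\qquad G=AWA^*,
\]
where $0<r<1$ and $P$ is a finite rank projection. As $r\to1$ and $P\to I$, we
have $W\to\Xi_k\Xi_k^*$ strongly. So $r$ and $P$ can be chosen such that
\[
\ip{R[G]\ph}\ph\le\ip{W\chi_k}{\chi_k}<\|[b]^*\ph\|^2+\eps .
\]
Moreover $W\ge\Xi_k\Xi_k^*+cI$ with $c>0$. By \eqref{eq:R} this gives
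$R_m[W]\ge[\Theta]_m[\Theta]_m^*+cI$. By \eqref{eq:conj}, $b\prec G$.

(b) For $\|\Theta\|_\infty<r<1$ write $r^2I-\Theta\Theta^*=SS^*$ as in (A).
Choose isometries $V_k:\cH\to\cE$ with $V_k^*\to0$ strongly, so that
$\|\Theta V_k\|_\infty\to0$. For a finite rank projection $P$, put
$\Xi=\Theta+z^mSPV_k^*$. As $k\to\infty$, uniformly in $\lambda$,
\[
\Xi\Xi^*\to\Theta\Theta^*+SPS^*\le r^2I .
\]
Choose $r$ close to $1$, then $P$ large, then $k$ large. We get
$\|\Xi\|_\infty<1$ and $\|(A\Xi)^*\ph\|^2>\ip{F\ph}\ph-\eps$. The coefficients
$C_j$ of $A\Xi$ are compact, begin with $b$, and satisfy
$\|(A\Xi)^*\ph\|^2=\sum_j\|C_j^*\ph\|^2$. A long initial segment of them is the
required list.
\end{proof}

An operator is called \emph{real} if it commutes with complex conjugation. For
lists this refers to a given conjugation of $\cE$. If $f$ is even, we choose
$\sigma$ so that $\sigma(-x)=\overline{\sigma(x)}$.

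\begin{thm}\label{thm:operator}
Let $b^+,b^-$ be lists of length $M$, defined on spaces $\cE_+,\cE_-$, with
$\|[b^\pm]\|<1$. For every $\eps>0$ there is a tridiagonal density $F\le2I$
with unit diagonal such that $\|F-I\|_1<\eps$ and
\[
R_M[F]=[b^+][b^+]^*,\qquad R_M[F^\sharp]=[b^-][b^-]^* .
\]
If $\dim\cE_+=\infty$, then also
\begin{equation}\label{eq:reg}
\bigcap_{j\ge0}\mathrm{clos}\,(F^{1/2}z^{-j}L_-)=\{0\},
\end{equation}
and if $\dim\cE_-=\infty$, the same holds for $F^\sharp$. If $f$ is even and
$b^\pm$ are real, then $F$ can be chosen real.
\end{thm}

\begin{proof}
We construct densities $F_n\in\cJ$ and lists $c_n^\pm$ with
\[
c_n^+\prec F_n,\qquad c_n^-\prec F_n^\sharp,
\]
such that $c_{n+1}^\pm$ equals or extends $c_n^\pm$. Start with $F_0=I$ and
$c_0^\pm=b^\pm$. At each step we perform one task from the following countable
collection, in which $l=1,2,\dots$ and $\ph$ runs through a countable dense
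set.

\emph{First task, for $\ph\in\cH_M$.} Apply Lemma \ref{lem:steps}(a) to $F_n$
and $c_n^+$. Then apply Lemma \ref{lem:replace} with $b'=c_n^-$ and with $m$
equal to the length of $c_n^+$. Keep both lists. Since
$[c_n^+]^*\ph=[b^+]^*\ph$, we obtain $F_{n+1}$, arbitrarily close to $F_n$ in
$\|\cdot\|_1$, and $\chi\in\ph+L_-$ such that
\begin{equation}\label{eq:task1}
\ip{F_{n+1}\chi}\chi<\|[b^+]^*\ph\|^2+1/l .
\end{equation}
We may take $\chi$ to be a polynomial in $z^{\pm1}$.

\emph{Second task, for $\ph\in\cH_1$, if $\dim\cE_+=\infty$.} Keep the density
and the list $c_n^-$. By Lemma \ref{lem:steps}(b), extend $c_n^+$ to a list
$(C_j)_{j<m}$ such that
\begin{equation}\label{eq:task2}
\ip{F_{n+1}\ph}\ph<\sum_{j<m}\|C_j^*\ph\|^2+1/l .
\end{equation}

The remaining tasks are obtained by exchanging the two signs and replacing
$F_n$ by $F_n^\sharp$.

The left sides of \eqref{eq:task1} and \eqref{eq:task2} are Lipschitz functions
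of the density for the distance $\|\cdot\|_1$. We can therefore make the
successive changes so small that $F_n$ converges in this distance to a density
$F$ with $\|F-I\|_1<\eps$, and all these inequalities remain true for $F$. The
limit is tridiagonal, has unit diagonal, and satisfies $F\le2I$.

Let $c$ be one of the lists $c_k^+$, of length $m$. For $n\ge k$, $\ph\in\cH_m$
and $\chi\in\ph+L_-$ we have $\ip{F_n\chi}\chi\ge\|[c]^*\ph\|^2$. Passing to
the limit gives
\begin{equation}\label{eq:lower}
R_m[F]\ge[c][c]^* .
\end{equation}
Together with \eqref{eq:task1}, this proves $R_M[F]=[b^+][b^+]^*$.

Apply \eqref{eq:lower} to the vector $z^{m-1}\ph$ and the list from
\eqref{eq:task2}. We get
\[
\mathrm{dist}^2(F^{1/2}\ph,\,F^{1/2}z^{1-m}L_-)
\ge\sum_{j<m}\|C_j^*\ph\|^2>\|F^{1/2}\ph\|^2-1/l .
\]
So the intersection in \eqref{eq:reg} is orthogonal to $F^{1/2}\cH_1$. It is
invariant under $z^{\pm1}$, hence orthogonal to the whole range of $F^{1/2}$,
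and therefore zero. The same arguments apply to $F^\sharp$.

It remains to treat the real case. A density is real if
$F_{-j,-k}(-\lambda)=\overline{F_{jk}(\lambda)}$, and the involution preserves
this property. In Lemma \ref{lem:steps} the normalized factors $A,S$ are real
by uniqueness. We replace $\Theta$ by its real part and choose $P,V_k$ real. In
Lemma \ref{lem:replace}, Step 1 preserves real densities. We make the choices
of Steps 2 and 3 for $\lambda>0$, and extend them by the reflection
$(\lambda,k)\mapsto(-\lambda,-k)$ combined with conjugation. Then $D_n$ is
even, so $\Phi_n(-x)=\overline{\Phi_n(x)}$ by \eqref{eq:outer}. Thus every
density in the construction is real.
\end{proof}

\section{Extrapolation problem for processes with one cycle frequency}

\subsection{Prescribed mean square errors}

\begin{thm}\label{thm:errors}
Let $\zeta_+$ and $\zeta_-$ be PC processes with dominated errors up to $MT$.
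Let $f$ be a common majorant, which exists by Lemma \ref{lem:maj}, and let
$\eps>0$. There is a PC process $\eta$ of degree at most one, with $f_0=f$ and
$\|f_1\|_{L^1}<\eps$, such that
\[
\Gamma_\eta=\Gamma_{\zeta_+},\qquad\Gamma_{\eta^\sharp}=\Gamma_{\zeta_-}
\qquad\text{on }[0,MT]^2 .
\]
Moreover, $\eta$ is regular if $\zeta_+$ has infinite rank, and $\eta^\sharp$
is regular if $\zeta_-$ has infinite rank. If $\zeta_\pm$ are real and $f$ is
even, $\eta$ can be chosen real and Gaussian.
\end{thm}

\begin{proof}
Define $\sigma_t\in L^2(\R)$ by
$\hat\sigma_t(x)=(2\pi)^{-1/2}e^{-itx}\overline{\sigma(x)}$. For a test
function $\ph$ put $\sigma_\ph=\int\ph(t)\sigma_t\,dt$, so that
$\hat\sigma_\ph=\bar\sigma\hat\ph$. Since $\sigma$ is outer, the Beurling--Lax
theorem shows that the $\sigma_\ph$ with $\ph$ supported in $(-\infty,t]$ form
a dense subspace of $L^2(-\infty,t)$.

Let $\zeta$ be either of the two processes. By \eqref{eq:dom}, the formula
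$Y\sigma_\ph=\zeta^\circ(\ph)$ defines an operator
\[
Y:L^2(-\infty,MT)\to H_{MT}\ominus H_0=\bigoplus_{0\le j<M}U^j\cE,
\qquad\|Y\chi\|\le\|\rho\hat\chi\| .
\]
It vanishes on $L_-$. Its restriction to $\cH_M$ has norm less than $1$, and is
compact because $\rho$ vanishes at infinity. Periodicity gives
$Yz^{-1}=(I-\mathrm{pr}_{H_0})U^{-1}Y$. Hence this restriction is an upper
triangular block Toeplitz matrix, which we write as $[b]^*$. The range of
$B_0^*=Y|_{\cH_1}$ is dense in $\cE$, so $b$ is a list.

Apply Theorem \ref{thm:operator} to the lists $b^\pm$ obtained from
$\zeta_\pm$. Put
\begin{equation}\label{eq:eta}
\eta(t)=F^{1/2}\sigma_t ,
\end{equation}
where elements of $L^2(\R)$ are regarded as random variables through the Wiener
integral. This process is mean square continuous and PC. Writing
$\ip{F\sigma_s}{\sigma_t}$ in coordinates, we find its cyclic spectral
densities:
\begin{equation}\label{eq:fk}
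f_k(\lambda+j)=\sigma(\lambda+j)\,F_{j,j-k}(\lambda)\,
\overline{\sigma(\lambda+j-k)} .
\end{equation}
So $\eta$ has degree at most one, $f_0=f$, and
\[
\|f_1\|_{L^1}\le\int_\II\|F(\lambda)-I\|\sum_jf(\lambda+j)\,d\lambda .
\]
Since $\|F(\lambda)-I\|\le1$, this is less than $\eps$ when $\|F-I\|_1$ is
small enough.

We have $H_t(\eta)=\mathrm{clos}\,F^{1/2}L^2(-\infty,t)$. Thus \eqref{eq:reg}
says that $\eta$ is regular. For test functions supported in $(-\infty,MT]$,
\begin{equation}\label{eq:same}
\|\eta^\circ(\ph)\|^2=\ip{R[F]P_+\sigma_\ph}{P_+\sigma_\ph}
=\|[b^+]^*P_+\sigma_\ph\|^2 .
\end{equation}
The right side equals $\|\zeta_+^\circ(\ph)\|^2$, so the error covariances
agree on $[0,MT]^2$.

By \eqref{eq:fk}, replacing $F$ by $F^\sharp$ replaces each $f_k$ by
$\overline{f_k}$. So $\eta^\sharp$ has the same covariance as
$(F^\sharp)^{1/2}\sigma_t$, and the assertions about $\eta^\sharp$ follow in
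the same way. In the real case $\sigma_t$, $b^\pm$ and $F$ are real, and hence
so is $\eta$.
\end{proof}

Taking $\zeta_-=0$ and using \eqref{eq:mse}, we obtain the following statement.

\begin{cor}
Let the $d$th increments of $\xi$ be PC, with dominated errors up to $(N+1)T$.
There is a process $\xi'$ whose $d$th increments are PC of degree at most one,
such that the optimal estimates of $A_{NT}\xi$ and $A_{NT}\xi'$ described in
Section 1 have equal mean square errors for every $a\in L^2(0,(N+1)T)$.
\end{cor}

The next theorem determines which finite horizon extrapolation problems arise
from regular processes with finitely many cycle frequencies.

\begin{thm}\label{thm:char}
For a nonzero regular PC process $\zeta$ and an integer $M\ge1$, the following
are equivalent.
\begin{itemize}
\item[(a)] $\zeta$ has infinite rank and dominated errors up to $MT$.
\item[(b)] There is a PC process $\eta$ of degree at most one such that
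$H_t(\eta)=H_t(\zeta)$ for all $t\in\R$, and
\[
\eta(t)-\zeta(t)\in H_{jT}(\zeta)
\qquad\text{for }j\in\mathbb Z,\ t\le(j+M)T .
\]
\item[(c)] There is a regular PC process $\eta$ of finite degree such that
$\Gamma_\eta=\Gamma_\zeta$ on $[0,MT]^2$.
\end{itemize}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Take the regular process $\eta$ given by
Theorem \ref{thm:errors} for $\zeta_+=\zeta$ and $\zeta_-=0$. The map
$\eta^\circ(s)\mapsto\zeta^\circ(s)$, $0\le s\le T$, defines a unitary operator
between the innovation spaces. By regularity it extends to a unitary operator
between the spans of the two processes which intertwines the shifts. Replace
$\eta$ by its image. Then $H_{jT}(\eta)=H_{jT}(\zeta)$ for all $j$.

For $j\ge0$, $0\le s\le T$ and $t\le MT$,
\[
\ip{\zeta(t)}{U^j\zeta^\circ(s)}=\Gamma_\zeta(s,t-jT)=\Gamma_\eta(s,t-jT)
=\ip{\eta(t)}{U^j\zeta^\circ(s)} .
\]
So $\eta(t)-\zeta(t)\in H_0$ for $t\le MT$. This also gives
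$H_t(\eta)=H_t(\zeta)$ for $0\le t\le T$. Applying powers of $U$ proves (b).

(b)$\Rightarrow$(c). The process $\eta$ is regular, and
$\eta^\circ(t)=\zeta^\circ(t)$ for $t\le MT$.

(c)$\Rightarrow$(a). Both properties in (a) depend only on the error covariance
on $[0,MT]^2$. So it suffices to prove them for $\eta$, which is nonzero. Let
$N$ be its degree, and let $(\epsilon_i)$ be an orthonormal basis of its
innovation space. The vector function $c(t)=(\ip{\epsilon_i}{\eta(t)})_i$
vanishes for $t\le0$. By regularity,
\[
K(t,s)=\sum_j\ip{c(t-jT)}{c(s-jT)} .
\]
Hence $c$ is square integrable, and $f_k(x)=\ip{\hat c(x)}{\hat c(x-k)}$.

As a nonzero function of the Hardy class, $\hat c$ is nonzero a.e. For a.e.\
$x$, the vectors $\hat c(x+(N+1)l)$, $l\in\mathbb Z$, are therefore nonzero and
mutually orthogonal. So the rank is infinite. Splitting the following sum into
residue classes modulo $N+1$, we also get
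\[
\|\eta^\circ(\ph)\|^2\le\|\eta(\ph)\|^2
=\int_\II\Bigl\|\sum_k\overline{\hat\ph(\lambda+k)}\,\hat c(\lambda+k)
\Bigr\|^2d\lambda\le(N+1)\int_\R|\hat\ph|^2f_0 .\qedhere
\]
\end{proof}

\subsection{Spectral types and regularity}

If only the spectral type is prescribed, no domination assumption is needed.

\begin{thm}\label{thm:types}
Let $f$ be admissible and let $\eps>0$. Let $\cP_+,\cP_-$ be any projection
valued measures on $[0,T)$ in separable Hilbert spaces $\cE_+,\cE_-$, possibly
zero. There is a PC process $\eta$ of degree at most one, with $f_0=f$ and
$\|f_1\|_{L^1}<\eps$, such that $\eta$ has spectral type $\cP_+$ and
$\eta^\sharp$ has spectral type $\cP_-$. The process $\eta$ is regular if
$\dim\cE_+=\infty$, and $\eta^\sharp$ is regular if $\dim\cE_-=\infty$. If $f$
is even, $\eta$ can be chosen real and Gaussian.
\end{thm}

\begin{proof}
Let $\cP$ be either measure, acting in $\cE$. By the spectral theorem $\cE$ has
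a conjugation which commutes with $\cP$. Take a real orthonormal basis
$(\epsilon_i)$ of $\cE$. Following \cite{Cra}, take disjoint Borel sets
$S_i\subset(0,T)$, each of which meets every subinterval in positive measure.
Define
\[
B_0^*\ph=\frac1T\int_0^T\ph(s)\sum_i1_{S_i}(s)\,\cP[0,s)\epsilon_i\,ds .
\]
This operator is real, and its Hilbert--Schmidt norm is at most $T^{-1/2}<1$.

It maps $L^2(0,t)$ into $\cP[0,t)\cE$. If $y$ is orthogonal to
$B_0^*L^2(0,t)$, then $\ip{\cP[0,s)\epsilon_i}y=0$ for a.e.\
$s\in S_i\cap(0,t)$. Letting $s\uparrow t$ gives $\cP[0,t)y=0$. Thus
\[
\mathrm{clos}\,B_0^*L^2(0,t)=\cP[0,t)\cE,\qquad0\le t\le T .
\]
In particular $B_0$ is injective, so it forms a list of length one.

Apply Theorem \ref{thm:operator} to the two lists, and define $\eta$ by
\eqref{eq:eta}. By \eqref{eq:same}, the map
$\eta^\circ(\ph)\mapsto B_0^*P_+\sigma_\ph$ extends to a unitary operator which
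carries $H_t(\eta)\ominus H_0(\eta)$ onto $\cP_+[0,t)\cE_+$. The same argument
applies to $\eta^\sharp$. The other assertions follow as in
Theorem \ref{thm:errors}.
\end{proof}

By the last part of the proof of Theorem \ref{thm:char}, the spectral types of
nonzero regular PC processes of degree at most $N$ are therefore exactly the
types of infinite rank, for every $N\ge1$. For instance, the innovation can be
singular continuous, or can arrive only at the moments $jT$. For $N=0$ there is
just one type, that of a single Wiener process.

\begin{cor}\label{cor:OU}
For every $m\in\{1,2,\dots,\infty\}$ and $\eps>0$ there is a real Gaussian
process $\eta$ with covariance
\[
e^{-|t-s|}+2\,\mathrm{Re}\bigl(K_1(t-s)e^{is}\bigr),\qquad\sup|K_1|<\eps,
\]
which is regular, whose innovation consists of exactly $m$ independent Wiener
processes, and whose time reversal is deterministic.

Consequently, among processes of degree one, neither regularity nor determinism
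is determined by $f_0$, $|f_1|$ and the eigenvalues and principal minors of the
spectral density matrix $(f_{j-k}(\lambda+j))_{j,k}$.
\end{cor}

\begin{proof}
In Theorem \ref{thm:types} take $f(x)=2/(1+x^2)$ and $\cE_-=\{0\}$. Let $\cP_+$
be multiplication by indicators in the direct sum of $m$ copies of $L^2(0,T)$.
This proves the first assertion. The spectral density matrices of $\eta$ and
$\eta^\sharp$ are Hermitian and are complex conjugates of each other. So all
the listed data are the same for the two processes.
\end{proof}

\section{Conclusions}

On a finite horizon, the extrapolation problem for increments with one cycle
frequency contains the problem for all PC increments with dominated errors.
Every periodic spectral type occurs in this class, independently in the two
directions of time. A bound on the number of cycle frequencies therefore gives
no bound on the number of innovations. It also gives no necessary and
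sufficient regularity criterion in terms of the eigenvalues or minors of the
spectral density.

We match the errors on an arbitrary finite horizon, and make no claim about all
horizons at once. In our examples the normalized density $F$ is not bounded
below, since $R_M[F]$ is compact, and we have no control of the smoothness of
$f_1$. The results do not concern the narrower classes defined by uniform
nondegeneracy or by smooth cyclic spectra.

\begin{thebibliography}{99}

\bibitem{Cra} H. Cram\'er, Stochastic processes as curves in Hilbert space,
\emph{Theory Probab. Appl.} 9 (1964), 169--179.

\bibitem{DHM} D. Dehay, H. Hurd, A. Makagon, Spectrum of periodically
correlated fields, arXiv:1307.2546.

\bibitem{Dev} A. Devinatz, The factorization of operator valued functions,
\emph{Ann. of Math.} 73 (1961), 458--495.

\bibitem{DSS} R. G. Douglas, H. S. Shapiro, A. L. Shields, Cyclic vectors and
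invariant subspaces for the backward shift operator,
\emph{Ann. Inst. Fourier} 20 (1970), 37--76.

\bibitem{FF} C. Foias, A. E. Frazho, \emph{The Commutant Lifting Approach to
Interpolation Problems}, Birkh\"auser, 1990.

\bibitem{Gard} W. A. Gardner, Cyclic Wiener filtering: theory and method,
\emph{IEEE Trans. Commun.} 41 (1993), 151--163.

\bibitem{Glad} E. G. Gladyshev, Periodically and almost-periodically correlated
random processes with a continuous time parameter,
\emph{Theory Probab. Appl.} 8 (1963), 173--177.

\bibitem{Han} O. Hanner, Deterministic and non-deterministic stationary random
processes, \emph{Ark. Mat.} 1 (1950), 161--177.

\bibitem{Hida} T. Hida, Canonical representations of Gaussian processes and
their applications, \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A} 33 (1960),
109--155.

\bibitem{Kar} K. Karhunen, \"Uber die Struktur station\"arer zuf\"alliger
Funktionen, \emph{Ark. Mat.} 1 (1950), 141--160.

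\bibitem{Krein} M. G. Krein, On a problem of extrapolation of A. N. Kolmogorov,
\emph{Dokl. Akad. Nauk SSSR} 46 (1945).

\bibitem{Lar} D. R. Larson, Nest algebras and similarity transformations,
\emph{Ann. of Math.} 121 (1985), 409--427.

\bibitem{Lax} P. D. Lax, On the regularity of spectral densities,
\emph{Theory Probab. Appl.} 8 (1963).

\bibitem{LM} M. Luz, M. Moklyachuk, Estimation problem for continuous time
stochastic processes with periodically correlated increments,
arXiv:2304.12220.

\bibitem{Mak} A. Makagon, Innovation and factorization of the density of a
regular PC sequence, \emph{Probab. Math. Statist.} 35 (2015), 15--30.

\bibitem{MMS} A. Makagon, A. G. Miamee, H. Salehi, Continuous time periodically
correlated processes: spectrum and prediction,
\emph{Stochastic Process. Appl.} 49 (1994), 277--295.

\bibitem{RR} M. Rosenblum, J. Rovnyak, \emph{Hardy Classes and Operator
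Theory}, Oxford University Press, 1985.

\bibitem{WM} N. Wiener, P. Masani, The prediction theory of multivariate
stochastic processes, I, \emph{Acta Math.} 98 (1957), 111--150.

\end{thebibliography}

\end{document}
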